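# Spontaneous activity determines idiosyncratic choice bias in noisy recurrent networks with a self-averaging response

Claude

*Autonomous unpublished manuscript*

**Individuals who face the same symmetric two-alternative task often favor different answers. Lebovich et al. attributed this to microscopic disorder in competing neuronal populations, on the basis of a calculation for independent Poisson neurons and simulations of a recurrent network. Here we prove a general law for the bias. We consider discrete-time networks with an arbitrary neuron model and arbitrary non-specific wiring. The neurons receive private Gaussian noise and are assigned at random to two pools, which compete through weak all-to-all synapses. We assume that the population-averaged response is self-averaging, settles in time, and has one dominant, non-oscillating unstable mode. The psychometric curve of a large network then coincides with that of a fixed linear readout of its own spontaneous activity. This holds for slowly diverging thresholds, and up to small macroscopic thresholds if self-averaging is exponential. Whatever the noise correlations, two stimulus-free trials disagree with probability equal to the mean angle between two spontaneous activity patterns, divided by π. If second-order statistics also self-average, the choice probability is distributed across individuals as Φ(κZ), with Z standard normal. We verify all the assumptions, and compute κ, for sparse, strongly coupled binary networks whose total activity is fixed by inhibition.**

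*A very small cause which escapes our notice determines a considerable effect that we cannot fail to see, and then we say that that effect is due to chance.*

Henri Poincaré (1854–1912), Science and Method

An idiosyncratic choice bias (ICB) is the preference of one individual for one of two alternatives between which the population is indifferent. Lebovich, Darshan, Lavi, Hansel and Loewenstein¹ argued that cortical competition can hardly avoid it. In their Poisson model, the frozen difference between two pools and the fluctuations from trial to trial both scale as $N^{-1/2}$, so the bias survives in large networks. For recurrent networks, which generate both kinds of variability themselves, their evidence was numerical. This leaves open which recurrent networks are biased, and what sets the distribution of the bias.

The outcome of a competition depends on fluctuations of order $N^{-1/2}$, and these must be followed for a time of order $\log N$. Bakhtin² did this for the Curie–Weiss model, obtaining the joint limit law of choice and decision time. Related results exist for the Potts model³. These systems have no disorder and hence no ICB. Frozen fluctuations have been analyzed in models with finitely many stored patterns⁴ or with disorder attached to single units⁵˒⁶. For strong random couplings, rigorous mean-field limits describe the leading order on fixed time intervals⁷⁻¹⁰, and fluctuations have been derived by cavity and field-theoretic methods¹¹˒¹². To our knowledge, no limit law for the choice probability of a strongly coupled disordered network has been proved.

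Here we obtain such a law without solving the recurrent dynamics. We condition on the entire activity of the network and use only the randomness of the assignment of neurons to pools. The conditional law of this assignment is an explicit Ising model, whatever the network. It yields an estimate whose error grows only polynomially in time, even if the dynamics is chaotic.

## Results

**A decision network with arbitrary recurrent dynamics**

A *network* consists of $N=2n$ neurons. Its activity $r(t)\in[0,1]^N$ at time $t=0,1,\dots$ is an arbitrary measurable function of three things:

- frozen disorder $\omega$, such as the wiring;
- randomness $\varsigma$ that is drawn anew in each trial, such as the initial state;
- the earlier inputs $y(0),\dots,y(t-1)\in\mathbb R^N$.

This includes integrate-and-fire networks on any graph, with any synaptic strengths and any time step. All limits are taken as $N\to\infty$ along a sequence of networks.

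In each pair $(2j-1,2j)$, a fair coin assigns one neuron to pool $U$ ($\varepsilon_i=1$) and the other to pool $D$ ($\varepsilon_i=-1$). If the neurons are listed in random order, this is a uniformly random bisection. A *participant* is a realization of $\mathcal P=(\omega,\varepsilon)$. The activity difference and the inputs are

$$X(t)=\frac1{\sqrt N}\sum_i\varepsilon_ir_i(t),\qquad y_i(t)=\sigma\xi_i(t)+\frac{\varepsilon_i\,u(t)}{\sqrt N}.\tag{1}$$

Here $\sigma>0$, the $\xi_i(t)$ are independent standard normal variables drawn anew in each trial, and $\omega,\varepsilon,\varsigma,\xi$ are independent.

In a *decision trial*, $u(t)=wX(t)+a$. The constant $a$ is the stimulus, and $w>0$ measures the competition, which corresponds to synapses $w\varepsilon_i\varepsilon_j/N$. Mutual inhibition differs from this by a uniform coupling, which can be included in the network. The decision time $\tau$ is the first time at which $|X(t)|\ge\theta_N$, and the choice is the sign of $X(\tau)$. Thresholds of order $\sqrt N$ are *macroscopic*: they require a difference of order one between the mean activities of the pools. The psychometric curve and the bias of a participant are

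$$p_N(a)=\Pr(\tau<\infty,\ X(\tau)>0\mid\mathcal P),\qquad \mathrm{ICB}_N=2p_N(0)-1.$$

In a *spontaneous trial*, $u=0$. We then write $X^0$ for $X$ and $\Pr_0$ for the probability.

For $v,v'\in\mathbb R^N$ let

$$\langle v,v'\rangle=\frac1N\sum_{j=1}^n(v_{2j-1}-v_{2j})(v'_{2j-1}-v'_{2j}),\qquad\|v\|^2=\langle v,v\rangle .$$

For randomly listed neurons, this estimates the covariance across the population. The *response* of the network is the reverse correlation

$$R_N(t,s)=\sigma^{-2}\langle r(t),y(s)\rangle,\qquad s<t.$$

**Over any fixed time, competition acts linearly**

From a spontaneous trial and its own response, construct the surrogate

$$\hat X(t)=X^0(t)+\sum_{s<t}R_N(t,s)\,\big(w\hat X(s)+a\big).\tag{2}$$

**Theorem 1.** *For every sequence of networks, every $T$ and every bounded continuous $F$,*

$$\mathbb E[F(X(0),\dots,X(T))\mid\mathcal P]-\mathbb E[F(\hat X(0),\dots,\hat X(T))\mid\mathcal P]\to0\quad\text{in }L^2,$$

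*where $X$ is the activity difference in a decision trial.*

The statement concerns individual participants, and the network need not have a mean-field limit.

**Choice is a linear readout of spontaneous activity**

To follow the trial until a decision, we make two assumptions. They involve deterministic numbers $R(t,s)$ and $R_k$, and a sequence $\ell_N\to\infty$ with $\ell_N\le N$.

**(A1)** *The response settles and is unstable.* For each $k\ge1$, $R(t,t-k)\to R_k$ as $t\to\infty$. In $|z|<1$, the function $\chi(z)=1-w\sum_kR_kz^k$ has a unique zero of smallest modulus. This zero is simple and positive, and we denote it by $e^{-\lambda}$.

**(A2)** *The response is self-averaging.* For each $k$ and $\eta>0$ there is $c_0>0$ such that, for large $N$ and all $k\le t\le\lambda^{-1}\log\ell_N$,

$$\Pr{}_0\big(|R_N(t,t-k)-R(t,t-k)|>\eta\big)\le e^{-c_0\ell_N}.$$

The condition on $\chi$ holds, for example, if $R_k\ge0$, $R_1>0$ and $w\sum_kR_k>1$. If each $R_N(t,s)$ merely converges in probability to $R(t,s)$, a diagonal argument gives (A2) with a slowly growing $\ell_N$. Exponential self-averaging is the case $\ell_N=N$. Both assumptions can be checked on spontaneous trials alone.

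**Theorem 2.** *Assume (A1) and (A2). There are $\delta>0$ and deterministic weights $\alpha_t$, with $\sum_t|\alpha_t|=1$, such that the following holds. If $\theta_N\to\infty$ and $\theta_N\le\delta\sqrt{\ell_N}$, then for every stimulus $a$,*

$$p_N(a)-\Pr{}_0\Big(\sum_{t\ge0}\alpha_t\,\big(a+wX^0(t)\big)>0\ \Big|\ \mathcal P\Big)\to0\tag{3}$$

*and $\tau/\log\theta_N\to1/\lambda$, both in probability. Up to a factor, $\alpha$ is the only solution of*

$$\alpha_s=w\sum_{t>s}\alpha_tR(t,s),\qquad\limsup_t|\alpha_t|^{1/t}\le e^{-\lambda}.\tag{4}$$

*If $R(t,s)=R_{t-s}$, then $\alpha_t=(1-e^{-\lambda})e^{-\lambda t}$.*

The nonlinear network therefore chooses as if it added the stimulus to a weighted average of its own spontaneous pool difference.

**The distribution of ICBs**

Take two spontaneous trials $b=1,2$ of the same participant, and form the activity patterns $v^b=\sum_t\alpha_tr^b(t)$. Let $\psi_N$ be the angle between them in the inner product $\langle\cdot,\cdot\rangle$.

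**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\mathbb E[\mathrm{ICB}_N^2]=1-\frac2\pi\,\mathbb E\psi_N+o(1)\ \ge\ \frac2\pi\,\mathbb E\cos\psi_N+o(1),\tag{5}$$

*and $\limsup\mathbb E[\mathrm{ICB}_N^2]<1$.*

Equivalently, two trials with $a=0$ give different answers with probability $\mathbb E\psi_N/\pi+o(1)$. This is the formula of random hyperplane rounding¹³. It gives a precise meaning to the inevitability proposed in ref. 1: the bias cannot vanish if the mean correlation between the two patterns stays bounded above zero.

**Corollary 2.** *Suppose in addition that $\langle v^1,v^2\rangle\to q$ and $\langle v^1,v^1\rangle\to q+\Delta$ in probability, for constants $q$ and $\Delta$. Then $\Delta>0$. The frozen imbalance $\zeta_N=\mathbb E[\sum_t\alpha_tX^0(t)\mid\mathcal P]$ converges in law to $\mathcal N(0,q)$, and*

$$p_N(a)-\Phi\Big(\frac{\zeta_N+(a/w)\sum_t\alpha_t}{\sqrt\Delta}\Big)\to0\tag{6}$$

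*in probability, where $\Phi$ is the normal distribution function. In particular, $p_N(0)$ converges in law to $\Phi(\kappa Z)$, with $Z$ standard normal and $\kappa^2=q/\Delta$.*

The Gaussian form of Eq. 6 is familiar from branch selection at a weakly biased bifurcation¹⁴. Here both the bias and the noise are derived from the network. The distribution of ICBs is bell-shaped for $0<\kappa<1$, uniform for $\kappa=1$ and U-shaped for $\kappa>1$.

In the stationary case, $R(t,s)=R_{t-s}$, $\langle r^1(t),r^2(s)\rangle\to q$ and $\langle r^1(t),r^1(s)\rangle\to q+c(t-s)$. Thus $q$ is the variance of firing rates across neurons and $c$ is the mean single-neuron autocovariance. Summing the geometric weights gives

$$\boxed{\ \kappa^2=\frac{q}{\tanh(\lambda/2)\sum_{k\in\mathbb Z}e^{-\lambda|k|}\,c(k)}\ }\tag{7}$$

The denominator is a weighted average of $c$. Hence $\kappa^2\ge q/c(0)$, however fast the decision.

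**Choice bias in a sparse, strongly coupled network**

We now give a family for which all the assumptions can be proved. Let the synapses $J_{ij}$ be independent and identically distributed, with any mean, and

$$N\operatorname{Var}J_{ij}\to g^2>0,\qquad|J_{ij}-\mathbb EJ_{ij}|\le C/\sqrt K,\qquad K/(\log N)^9\to\infty .$$

One example is an inhibitory Erdős–Rényi network with $K\ll N$ inputs per neuron, each of strength $-g/\sqrt K$. This is the scaling of the balanced state¹⁵.

Fix $f\in(0,1)$. The neurons are binary, and fast global inhibition keeps their total activity constant¹⁶. Specifically, $r_i(t+1)=1$ for the $\lfloor fN\rfloor$ neurons with the largest input

$$\sum_jJ_{ij}r_j(t)+\sigma_0\xi_i(t)+\varepsilon_iu(t)/\sqrt N,\qquad\sigma_0>0 .$$

Each trial starts from a uniformly random state with this activity and runs with $u=0$ for $\lceil\log N\rceil$ steps before time $0$.

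Put $\sigma_h^2=g^2f+\sigma_0^2$, $h_f=\Phi^{-1}(1-f)$ and $\rho=w\Phi'(h_f)/\sigma_h$. For $Q\in[0,f]$, let $\Psi(Q)$ be the probability that two standard normal variables with correlation $g^2Q/\sigma_h^2$ both exceed $h_f$.

**Theorem 3.** *The map $\Psi$ has a unique fixed point $Q_*$, and $f^2<Q_*<f$. Suppose that $\rho>1$, and let $m_*$ be the smallest positive root of*

$$\Phi^{-1}(f+m)-\Phi^{-1}(f-m)=2wm/\sigma_h .$$

*For all thresholds with $\theta_N\to\infty$ and $\limsup\theta_N/\sqrt N<m_*$, the conclusions of Theorem 2 and both corollaries hold, with $\lambda=\log\rho$ and*

$$\kappa^2=\frac{\rho+1}{\rho-1}\cdot\frac{Q_*-f^2}{f-Q_*}\in(0,\infty).\tag{8}$$

*At fixed $\rho$, $\kappa$ has a finite positive limit as $\sigma_0\to0$.*

The threshold may thus be anywhere below the level $m_*$ at which the competition saturates. The last statement shows that the recurrent dynamics can supply both the bias and the variability of choice. For $f=1/2$ and $\sigma_0\to0$, $2Q_*$ tends to the smallest root of $x=\frac12+\frac1\pi\arcsin x$, and $\kappa^2\approx1.38\,(\rho+1)/(\rho-1)$.

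## Discussion

**Drift, threshold and speed**

In the stationary case, Eq. 6 shows that frozen disorder is equivalent to a constant offset $w\zeta_N$ of the stimulus. This supports the interpretation of the ICB as a bias in drift¹. The network of Theorem 3 also yields a drift diffusion model. At $\rho=1$, and over any fixed time, the limit of Eq. 2 is a Gaussian random walk with step variance $f-Q_*$. Its drift is $a/w+\zeta$, where $\zeta\sim\mathcal N(0,Q_*-f^2)$ is frozen.

An unstable competition nevertheless differs from an integrator. In an integrator, raising the threshold increases a bias in drift and decreases a bias in starting point¹. In Eq. 3 the threshold has no effect, because the outcome is settled early in the trial. The bias depends instead on the growth rate. If $c(k)$ decreases with $|k|$, Eq. 7 shows that weaker competition broadens the distribution of ICBs, as in the simulations of ref. 1. Slowing a decision by raising the threshold and slowing it by weakening the competition therefore have different consequences.

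**The role of correlations**

Lebovich et al. noted that correlations might let either frozen or fast noise dominate. Corollary 1 places no restriction on noise correlations. In its setting, choices never become deterministic, and they remain biased as long as the activity pattern is reproducible across trials. The reason is that a random assignment to pools projects every pattern, shared or private, onto the same scale $N^{-1/2}$.

**Limits of the results**

The proofs require discrete time, some private Gaussian noise, and all-to-all specific synapses. The non-specific wiring must be independent of selectivity, as in random-plus-low-rank models¹⁷. The particular network simulated in ref. 1 is deterministic and has sparse specific synapses, so it is not covered as it stands. Theorem 1 holds for its noisy, discretized counterpart with the competition of Eq. 1. We have not verified (A1) and (A2) for that counterpart.

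## Materials and Methods

**Notation and change of measure**

Replace each vector $v\in\mathbb R^N$ by the $n$ differences $(v_{2j-1}-v_{2j})/\sqrt2$, and write $\varepsilon_j$ for the label of neuron $2j-1$. The pair sums of the inputs are pure noise, independent of the differences, and we include them in $\varsigma$. Dividing $y,u,w,a$ by $\sigma$, we may take $\sigma=1$. Until the end of the proofs of the corollaries, therefore, the $\varepsilon_j$ are independent signs, $|r_j|\le1$, and

$$\langle v,v'\rangle=\frac1n\sum_jv_jv'_j,\qquad X=\frac1{\sqrt n}\sum_j\varepsilon_jr_j,\qquad y_j=\xi_j+\frac{\varepsilon_ju}{\sqrt n}.$$

We take $n\ge a^2$, so that $|y_j|\le|\xi_j|+w+1$. Constants $C$ do not depend on $N$ or on time. By the Cauchy–Schwarz inequality, $|R_N(t,s)|\le\|y(s)\|$, and hence $|R(t,s)|\le1$ and $|R_k|\le1$.

Let $M(t)=n^{-1/2}\sum_j\varepsilon_jy_j(t)$. Relative to a spontaneous trial, the law of $(\omega,\varsigma,\varepsilon,y(0),\dots,y(t-1))$ in a decision trial has density

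$$L_t=\exp\sum_{s<t}\Big(u(s)M(s)-\tfrac12u(s)^2\Big),\qquad u=wX+a.\tag{9}$$

We also use the following *conditional central limit theorem*. Take finitely many random vectors, jointly independent of $\varepsilon$, whose largest entry is $o(\sqrt n)$ in probability and whose Gram matrix converges in law to $\Gamma$. Their projections on $\varepsilon/\sqrt n$ converge, jointly with the Gram matrix, to a vector that is $\mathcal N(0,\Gamma)$ given $\Gamma$. This follows by expanding the conditional characteristic function, which is a product of cosines.

**Proof of Theorem 1**

The argument is a conditional form of Le Cam's third lemma¹⁸. Take two spontaneous trials $b=1,2$ of one participant. The Gram matrix of the vectors $r^b(t),y^b(t)$, $t\le T$, is tight. It suffices to consider a subsequence along which it converges in law to some $\Gamma$. These vectors are independent of $\varepsilon$, so their projections converge to variables $X^b(t),M^b(t)$ that are $\mathcal N(0,\Gamma)$ given $\Gamma$.

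The $M$-block of $\Gamma$ is the identity. The noise $y^{b'}(s)$ is independent of $r^b(t)$ unless $b'=b$ and $s<t$. The corresponding entries of $\Gamma$ therefore vanish, and we denote the remaining cross entries by $R^b(t,s)$. Gaussian regression gives

$$X^b(t)=\sum_{s<t}R^b(t,s)M^b(s)+Y^b(t),$$

where the $M^b(t)$ are independent standard normal variables, independent of $(\Gamma,Y)$.

Now turn the trials in a set $I\subseteq\{1,2\}$ into decision trials, by multiplying the law by $\prod_{b\in I}L^b_{T+1}$. Put $u^b=0$ for $b\notin I$. In the limit, $u^b(t)$ is a function of $(\Gamma,Y)$ and of $M^b(s)$, $s<t$. Successive Gaussian integration shows that the limiting density has mean one. It also shows that under the tilted law, $(\Gamma,Y,M-u)$ has the law that $(\Gamma,Y,M)$ had before.

Nonnegative variables that converge in law, with means converging to the mean of the limit, are uniformly integrable. The tilted laws therefore converge to the tilted limit. In that limit,

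$$X^b=\big[Y^b+R^b(M^b-u^b)\big]+R^bu^b ,$$

and the brackets have, jointly with $\Gamma$, the law of the spontaneous differences. For $b\in I$ this is Eq. 2.

Thus $\mathbb E[F(X^1)F(X^2)]$, $\mathbb E[F(X^1)F(\hat X^2)]$ and $\mathbb E[F(\hat X^1)F(\hat X^2)]$ have the same limit, where now unhatted trials are decision trials. Trials are independent given $\mathcal P$. The squared $L^2$ distance in the theorem is therefore the first of these quantities, minus twice the second, plus the third. ∎

**An estimate valid at all times**

**Lemma 1.** *In a decision trial of any network, for every $t$,*

$$\Big|X(t)-\sum_{s<t}R_N(t,s)u(s)\Big|\le\mathcal E(t)+\frac3{\sqrt n}\Big(\sum_{s<t}\|y(s)\|\,|u(s)|\Big)^2,$$

*where $\mathcal E(t)\ge0$ and $\mathbb E\,\mathcal E(t)\le C(t+1)^2$.*

*Proof.* Condition on $\mathcal F=\sigma(\omega,\varsigma,y(0),\dots,y(t-1))$, which determines $r(0),\dots,r(t)$. The conditional law of $\varepsilon$ is proportional to $L_t$, and $\log L_t$ is quadratic in $\varepsilon$. The coefficient of $\varepsilon_j\varepsilon_k$, $j<k$, is

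$$H_{jk}=\frac wn\sum_{s<t}\big[r_j(s)y_k(s)+r_k(s)y_j(s)-w\,r_j(s)r_k(s)\big].$$

Define $H_{jk}$ by this formula for all $j,k$. Then $\mathbb EH_{jk}^2\le Ct^2/n^2$. Given $\mathcal F$ and the other signs, the mean of $\varepsilon_j$ is $\tanh h_j$, where

$$h_j=\frac a{\sqrt n}\sum_{s<t}\big(y_j(s)-wr_j(s)\big)+\sum_{k\ne j}H_{jk}\varepsilon_k .$$

The variable $B(s)=M(s)-u(s)=n^{-1/2}\sum_j\varepsilon_j\xi_j(s)$ is standard normal. Carrying out the sum over $k$ gives

$$h_j=\frac1{\sqrt n}\sum_{s<t}\big[u(s)y_j(s)+wB(s)r_j(s)\big]-H_{jj}\varepsilon_j.\tag{10}$$

We bound $W=n^{-1/2}\sum_jr_j(t)(\varepsilon_j-\tanh h_j)$ in the manner of Chatterjee¹⁹. The variable $\varepsilon_j-\tanh h_j$ is conditionally orthogonal to every function of the other signs. For $k\ne j$, deleting the term $H_{jk}\varepsilon_j$ from $h_k$ turns $\varepsilon_k-\tanh h_k$ into such a function, and changes it by at most $|H_{jk}|$. Hence

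$$\mathbb EW^2\le4+\frac2n\sum_{j\ne k}\mathbb E|H_{jk}|\le C(t+1).$$

Since $|\tanh h-h|\le h^2$,

$$\Big|X(t)-\frac1{\sqrt n}\sum_jr_j(t)h_j\Big|\le|W|+\frac1{\sqrt n}\sum_jh_j^2 .$$

By Eq. 10,

$$\frac1{\sqrt n}\sum_jr_j(t)h_j=\sum_{s<t}R_N(t,s)u(s)+w\sum_{s<t}B(s)\langle r(t),r(s)\rangle-\frac1{\sqrt n}\sum_jr_j(t)H_{jj}\varepsilon_j ,$$

and the last two terms have $L^1$ norm at most $Ct$. Also by Eq. 10,

$$\sum_jh_j^2\le3\Big(\sum_{s<t}\|y(s)\||u(s)|\Big)^2+3w^2\Big(\sum_{s<t}|B(s)|\Big)^2+3\sum_jH_{jj}^2 ,$$

and here the last two terms have mean at most $Ct^2$. ∎

**The unstable mode**

This section is deterministic. It uses an invariant-cone argument of the kind familiar from the Poincaré–Perron theory of difference equations.

Put $\rho=e^\lambda$. Choose $1<\rho_0<\rho_1<\rho_2<\rho$, with $\rho_2>\sqrt\rho$, so that $1/\rho$ is the only zero of $\chi$ in $|z|\le1/\rho_0$. The Taylor coefficients of $1/\chi$ are then $c_*\rho^k+O(\rho_0^k)$, where $c_*=-\rho/\chi'(1/\rho)>0$. For any real sequence $u$ define

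$$e(t)=u(t)-w\sum_{s<t}R_{t-s}u(s),\qquad V(t)=\sum_{s\le t}\rho_1^{t-s}|u(s)|,$$

$$A(t)=c_*\sum_{s\le t}\rho^{t-s}e(s),\qquad S(t)=\rho_1^t+\sum_{s\le t}\rho_1^{t-s}|e(s)| .$$

Inverting the convolution gives, for $s\le t$,

$$u(s)=\rho^{s-t}A(t)-c_*\sum_{s<k\le t}\rho^{s-k}e(k)+O\Big(\sum_{k\le s}\rho_0^{s-k}|e(k)|\Big).$$

Summing geometric series, we obtain a constant $C_1\ge1$ such that

$$|u(t)-A(t)|\le C_1S(t),\qquad V(t)\le C_1\big(|A(t)|+S(t)\big).\tag{11}$$

Call $t$ *committed* if $|A(t)|>2C_1S(t)$. At such a time, $u(t)/A(t)\in[\frac12,\frac32]$. Fix $\gamma>0$ with $\rho_1+4C_1\gamma<\rho_2\le\rho-2c_*\gamma$, and consider the inequality

$$|e(t+1)|\le\gamma\big(|A(t)|+S(t)\big).\tag{12}$$

We have $A(t+1)=\rho A(t)+c_*e(t+1)$ and $S(t+1)=\rho_1S(t)+|e(t+1)|$. Eq. 12 therefore has the following consequences.

- **(a)** If $t$ is committed, then $A(t+1)/A(t)$ is within $2c_*\gamma$ of $\rho$, and so is at least $\rho_2$. Moreover, $|A(t+1)|-2C_1S(t+1)\ge(\rho_2-\rho_1-4C_1\gamma)|A(t)|$, so $t+1$ is committed.
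- **(b)** If $t$ is not committed, then $S(t+1)\le(\rho_1+3C_1\gamma)S(t)$.

Define a continuous function of $u(0),\dots,u(T)$ by

$$F_T(u)=\operatorname{sign}A(T)\cdot\min\big\{1,\ (|A(T)|-2C_1S(T))_+\big\}.$$

**Lemma 2.** *Eq. 4 has a nonzero solution $\alpha$, unique up to a factor, whose sign can be chosen so that the following holds. If $d(t)$ grows at most polynomially and $\sum_t\alpha_td(t)\ne0$, the solution of*

$$u(t)=d(t)+w\sum_{s<t}R(t,s)u(s)\tag{13}$$

*satisfies $F_T(u)=\operatorname{sign}\sum_t\alpha_td(t)$ for all large $T$.*

*Proof.* Let $\mathcal H$ be the Hilbert space of sequences with $\sum_t\rho_2^{-2t}u(t)^2<\infty$. On generating functions, the map $u\mapsto e$ is multiplication by $\chi$ on the Hardy space of the disc $|z|<1/\rho_2$. It is injective, and its range consists of the functions that vanish at $1/\rho$. It is thus Fredholm of index $-1$.

The map $\mathcal L:u\mapsto d$ defined by Eq. 13 differs from it by a compact operator. Indeed, in an orthonormal basis, the $k$th diagonal of the difference tends to zero and is bounded by $2w\rho_2^{-k}$. Compact perturbations preserve the index, and $\mathcal L$ is injective because it is triangular with unit diagonal. Its range is therefore the kernel of a nonzero functional $d\mapsto\sum_t\alpha_td(t)$, with $\sum_t\rho_2^{2t}\alpha_t^2<\infty$, which is unique up to a factor. Annihilating the range is equivalent to the identity in Eq. 4. Letting $\rho_2$ approach $\rho$ and using uniqueness gives the decay rate.

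If $\sum_t\alpha_td(t)\ne0$, then $u\notin\mathcal H$. By (A1), $e(t+1)-d(t+1)=o(V(t))$, and also $d(t+1)=o(S(t))$. Hence Eq. 12 holds for all large $t$. If no large time were committed, (b) and Eq. 11 would give $u\in\mathcal H$. By (a), it follows that $u$ eventually has constant sign, that $|u(t)|\rho_2^{-t}$ stays bounded away from zero, and that $F_T(u)$ eventually equals this sign.

Two inputs with the same nonzero value of $\sum_t\alpha_td(t)$ have solutions whose difference lies in $\mathcal H$. These solutions cannot have opposite eventual signs. By linearity, one of $\pm\alpha$ has the stated property. ∎

We normalize $\alpha$ so that $\sum_t|\alpha_t|=1$. In the stationary case $e=d$ and $\rho^{-t}A(t)\to c_*\sum_s\rho^{-s}d(s)$, so $\alpha_t=(1-\rho^{-1})\rho^{-t}$.

**Proof of Theorem 2**

*Step 1: a committed trial keeps its sign.* Choose $k_0$ and $\eta$ so that

$$wC_1\big[2\eta+(w+4)\rho_1^{-k_0}\big]\le\gamma/2 .$$

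Take $c_0$ from (A2), valid for this $\eta$ and all $k\le k_0$, and put $t_N=\lfloor\lambda^{-1}\log\ell_N\rfloor$. For fixed $T$, a decision trial has the following four properties with probability at least $1-C/T-o(1)$.

1. $\mathcal E(t)\le t^4$ for all $t>T$.
2. $\|y(s)\|\le w+3$ for all $s\le t_N$.
3. $\tau>T$.
4. Whenever $t\le t_N$ and $\sum_{s<t}u(s)^2\le c_0\ell_N/2$, we have $|R_N(t,t-k)-R(t,t-k)|\le\eta$ for all $k\le\min(k_0,t)$.

Property 1 follows from Lemma 1 and Markov's inequality. Property 2 holds because $\Pr(\|\xi(s)\|>2)$ is exponentially small in $n$. Property 3 holds because $X(0),\dots,X(T)$ are tight, by Theorem 1. For property 4, note that $L_t^2\exp(-\sum_{s<t}u(s)^2)$ is the density of Eq. 9 with $2u$ in place of $u$, and so has $\Pr_0$-mean one. By the Cauchy–Schwarz inequality, the probability of a violation at time $t$ is at most

$$\big(k_0e^{-c_0\ell_N}\cdot e^{c_0\ell_N/2}\big)^{1/2}.$$

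The sum over $t\le t_N$ tends to zero.

Take $T\ge k_0$ so large that, for $t\ge T$, we have $|a|+w(t+1)^4\le\gamma\rho_1^t/4$ and $|R(t,t-k)-R_k|\le\eta$ for $k\le k_0$. Assume the four properties, and let $t$ be committed, with $T\le t<\min(\tau,t_N)$. By Eq. 11, for large $N$,

$$V(t)\le4C_1|u(t)|\le5C_1w\,\delta\sqrt{\ell_N}.$$

Since $\ell_N\le2n$, we can fix $\delta$, independently of $a$ and $T$, so that this implies

$$V(t)^2\le c_0\ell_N/2,\qquad 3wC_1(w+3)^2V(t)/\sqrt n\le\gamma/4 .$$

As $\sum_{s\le t}|u(s)|\le V(t)$, property 4 applies at time $t+1$. For lags $k>k_0$ we use $|R_N(t+1,t+1-k)-R_k|\le w+4$. Lemma 1 then gives

$$|e(t+1)|\le|a|+w(t+1)^4+w\Big[\frac{3(w+3)^2V(t)}{\sqrt n}+2\eta+(w+4)\rho_1^{-k_0}\Big]V(t).$$

By Eq. 11 and the choices above, Eq. 12 holds, and (a) applies.

Suppose that $T$ is committed. By induction, all times from $T$ to $\min(\tau,t_N)$ are committed with the same sign, and $|u(t)|\ge\frac12\rho_2^{t-T}$. Since $\rho_2>\sqrt\rho$, this forces $\tau\le t_N$ for large $N$. Since $\theta_N\to\infty$, $X(\tau)$ has the sign of $u(\tau)$. The choice is therefore $\operatorname{sign}A(T)$.

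*Step 2: the linear readout has no ties.* In a spontaneous trial let $d_N(t)=a+wX^0(t)$ and $\Lambda_N=\sum_t\alpha_td_N(t)$. Let $v=\sum_t\alpha_tr(t)$, so that $|v_j|\le1$. By (A2) and Eq. 4,

$$\langle v,y(s)\rangle\to\sum_{t>s}\alpha_tR(t,s)=\alpha_s/w\quad\text{in probability.}\tag{14}$$

Choosing $s$ with $\alpha_s\ne0$ shows that $\|v\|$ exceeds a positive constant with probability tending to one. Given $v$, the variable $\Lambda_N$ is a constant plus $wn^{-1/2}\sum_j\varepsilon_jv_j$. By the conditional central limit theorem, no limit law of $\Lambda_N$ has an atom.

*Step 3: identification of the choice.* Since $\mathbb Ed_N(t)^2\le a^2+w^2$, we may pass to a subsequence along which $(d_N,\Lambda_N)$ converges in law to $(d,\sum_t\alpha_td(t))$. Almost surely, $d(t)=O(t)$ by the Borel–Cantelli lemma, and $\sum_t\alpha_td(t)\ne0$ by Step 2. Let $u^0_N$ solve Eq. 13 with input $d_N$. Lemma 2 yields

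$$\lim_{T\to\infty}\limsup_N\mathbb E\,|F_T(u_N^0)-\operatorname{sign}\Lambda_N|=0 .$$

At fixed times, $u_N^0-(w\hat X+a)\to0$ in probability. By Theorem 1, applied to $|F_T|$, a decision trial has $\mathbb E(1-|F_T(u)|)\to0$ in the same double limit. If $F_T(u)\neq0$, then $T$ is committed. Step 1 therefore shows that the choice differs from $F_T(u)$ by a quantity that tends to zero in $L^1$.

Theorem 1, applied to $F_T$, also gives $\mathbb E[F_T(u)\mid\mathcal P]-\mathbb E[F_T(u^0_N)\mid\mathcal P]\to0$. Combining these statements,

$$2p_N(a)-1-\mathbb E[\operatorname{sign}\Lambda_N\mid\mathcal P]\to0\quad\text{in }L^1,$$

which is Eq. 3.

*Step 4: the decision time.* Repeat Step 1 with any $\gamma'<\gamma$, obtaining some $\delta'\le\delta$. By Step 3, a sufficiently large fixed time is committed with probability arbitrarily close to one. At that time, $|A|$ is tight and at least one. Afterwards it grows in each step by a factor within $2c_*\gamma'$ of $\rho$, until $|X|$ reaches $(\delta'/\delta)\theta_N$. By the original Step 1, the remaining growth takes a bounded number of steps. Letting $\gamma'\to0$ gives $\tau/\log\theta_N\to1/\lambda$. ∎

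**Proofs of the corollaries**

By Eq. 3 with $a=0$, $\mathbb E[\mathrm{ICB}_N^2]=\mathbb E[\operatorname{sign}\Lambda^1_N\operatorname{sign}\Lambda^2_N]+o(1)$. Two centered Gaussian variables with correlation $\cos\psi$ have opposite signs with probability $\psi/\pi$. The conditional central limit theorem and Step 2 thus give the equality in Eq. 5.

Next, $1-2\psi/\pi=\frac2\pi\arcsin(\cos\psi)$, and the Taylor coefficients of $\arcsin$ are nonnegative. The unit vectors $\hat v^b=v^b/\|v^b\|$ are independent and identically distributed given $\omega$ (put $\hat v^b=0$ if $v^b=0$). Hence

$$\mathbb E[\cos^k\psi_N\mid\omega]=\big\|\mathbb E[(\hat v^1)^{\otimes k}\mid\omega]\big\|^2\ge0 .$$

Keeping only the first Taylor term gives the inequality.

Finally, $\langle v^2,y^1(s)\rangle\to0$ by independence. With Eq. 14, this shows that $\|v^1-v^2\|$ and $\|\hat v^1-\hat v^2\|$ are both at least $|\alpha_s|/w-o(1)$ in probability. This proves the last claim of Corollary 1, and also that $\Delta>0$.

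For Corollary 2, let $\nu=\mathbb E[v^1\mid\omega]$, so that $\zeta_N=n^{-1/2}\sum_j\varepsilon_j\nu_j$. Both $\langle\nu,\nu\rangle$ and $\langle\nu,v^b\rangle$ are conditional expectations of the bounded variable $\langle v^1,v^2\rangle$, so they tend to $q$. The projections of $\nu,v^1,v^2$ on $\varepsilon/\sqrt n$ therefore converge to

$$(\zeta,\ \zeta+\sqrt\Delta Z_1,\ \zeta+\sqrt\Delta Z_2),$$

where $\zeta\sim\mathcal N(0,q)$ and the standard normal variables $Z_1,Z_2$ are independent. Let $P_N$ be the second term in Eq. 6. Then

$$\mathbb E\big(\Pr{}_0(\Lambda_N>0\mid\mathcal P)-P_N\big)^2=\mathbb E\prod_{b=1,2}\big(1_{\{\Lambda_N^b>0\}}-P_N\big)\to0,$$

because in the limit the two factors are independent and centered given $\zeta$. ∎

**Inputs in the random network**

We return to vectors in $\mathbb R^N$ and write $\tilde J=J-\mathbb EJ$. The next lemma averages over the rows of $J$ as in refs. 7 and 8, and compares each row with a Gaussian one as in ref. 9. We need exponential bounds over logarithmic times.

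Let $\log N\le T\le C\log N$. For $k\le T$ put

$$z(k)=\tilde Jx(k)+\sigma\xi'(k),$$

with independent standard normal vectors $\xi'(k)$. Each $x(k)\in[0,1]^N$ may be any function of the earlier $z$'s and of auxiliary randomness independent of $(J,\xi')$. Let $\Sigma(x)$ be the $T\times T$ matrix with entries $\operatorname{Var}(J_{11})\,x(k)\cdot x(l)+\sigma^2\delta_{kl}$.

**Lemma 3.** *Fix $d$, $\eta>0$ and a measurable $F:\mathbb R^d\times\mathbb R^d\to\mathbb R$ of at most linear growth. There is $c_0>0$ such that, for large $N$, the following holds with probability at least $1-e^{-c_0N}$. For every list $I$ of $d$ distinct indices,*

$$\Big|\frac1n\sum_jF\big(z_{2j-1}(I),z_{2j}(I)\big)-\mathbb E_{G,G'}F\big(G(I),G'(I)\big)\Big|\le\eta,$$

*where $G,G'$ are independent $\mathcal N(0,\Sigma(x))$ vectors. The order within the pairs may depend on the auxiliary randomness.*

*Proof.* Condition on the auxiliary randomness. For deterministic $x$, let $\mu_x$ be the density on $\mathbb R^T$ of $Y+\mathcal N(0,\sigma^2\mathrm{Id})$, where $Y=\sum_j\tilde J_{1j}x_j$ and $x_j=(x_j(k))_{k\le T}$. Since the rows of $J$ are independent, the joint density of $(z_i)_{i\le N}$ is $\prod_i\mu_{x(z)}(z_i)$.

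Divide the possible matrices $\Sigma(x)$ into cells of entrywise width $1/N$. There are at most $(CN)^{T^2}=e^{o(N)}$ cells. Fix a cell and a matrix $\Sigma'=\Sigma(x')$ in it, and let $\varphi_{\Sigma'}$ be the corresponding Gaussian density. We claim that, uniformly over cells and over $x$ in the cell,

$$\mu_x(z)\le\bar\mu(z):=e^{o(1)}\varphi_{\Sigma'}(z)+e^{-T^2-|z|_1/2}\qquad\text{for all }z\in\mathbb R^T.\tag{15}$$

Let $L=C_2T$ and $\Omega(v)=e^{-|z-v|^2/2\sigma^2}+e^{-L^2}$. Treating separately the cases $|z-v|\le2\sigma L$ and $|z-v|>2\sigma L$ shows that the $k$th derivative of $\Omega$ has norm at most $CL^k\Omega$, for $k\le3$.

Take an independent $G_0\sim\mathcal N(0,\Sigma'-\sigma^2\mathrm{Id})$, and put $Y_\beta=\sqrt\beta\,Y+\sqrt{1-\beta}\,G_0$ and $\Xi(\beta)=\mathbb E\,\Omega(Y_\beta)$. Removing one synapse moves $Y_\beta$ by at most $C\sqrt{T/K}=o(1/L)$, so $\Omega$ changes by a bounded factor along that segment. Taylor expansion in $\tilde J_{1j}$ gives

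$$\mathbb E\big[\tilde J_{1j}\,\partial_{x_j}\Omega(Y_\beta)\big]=\sqrt\beta\,\operatorname{Var}(J_{11})\Big[\mathbb E\,\partial^2_{x_j}\Omega(Y_\beta)+O\Big(\frac{L^3T^{3/2}}{\sqrt K}\Big)\Xi(\beta)\Big].$$

Sum over $j$ and integrate by parts in $G_0$. The second-order terms in $\Xi'$ combine to $\frac12\mathbb E\operatorname{tr}[(\Sigma(x)-\Sigma')\nabla^2\Omega]$, so

$$|\Xi'(\beta)|\le C\Big(\frac{T^2L^2}N+\frac{L^3T^{3/2}}{\sqrt K}\Big)\Xi(\beta)=o(1)\,\Xi(\beta).$$

Here we used $K\gg(\log N)^9$. Thus $\Xi(1)\le e^{o(1)}\Xi(0)$, which gives

$$\mu_x(z)\le e^{o(1)}\varphi_{\Sigma'}(z)+C^Te^{-L^2}.$$

We also need a tail bound. Since $T|\tilde J_{1j}|\le1$ for large $N$, and $e^t\le1+t+t^2$ for $|t|\le1$, summing over the $2^T$ sign patterns gives $\mathbb Ee^{|Y|_1}\le2^Te^{CT^2}$. Moreover,

$$-|z-Y|^2/2\sigma^2\le T\sigma^2/2-|z|_1+|Y|_1 .$$

Hence $\mu_x(z)\le e^{CT^2-|z|_1}$. The excess of $\mu_x$ over $e^{o(1)}\varphi_{\Sigma'}$ is at most the geometric mean of this bound and $C^Te^{-L^2}$. For large $C_2$, this proves Eq. 15.

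Let $F_0$ be $F$, evaluated on the coordinates $I$, minus its mean under $\varphi_{\Sigma'}\otimes\varphi_{\Sigma'}$. The $d\times d$ principal submatrices of $\Sigma(x)$ lie in a fixed compact set of positive definite matrices. This mean therefore differs from the one in the lemma by $o(1)$, uniformly. Since $\int e^{-T^2-|z|_1/4}dz=8^Te^{-T^2}\to0$, for small fixed $t>0$ we have

$$\iint e^{\pm tF_0}\,\bar\mu\otimes\bar\mu\le e^{Ct^2}+o(1).$$

The probability of falling in the cell and violating the inequality for $I$ is thus at most $2\exp\big(n(-t\eta/2+Ct^2+o(1))\big)$. Take $t$ small and sum over the $e^{o(N)}$ cells and lists. ∎

**Proof of Theorem 3**

*The fixed point.* By Mehler's expansion, $\Psi$ is a power series with nonnegative coefficients, constant term $f^2$ and a positive linear term. Also $\Psi(f)<f$, because the correlation is less than one. Thus $\Psi$ is increasing and convex, and it has a unique fixed point $Q_*\in(f^2,f)$. Its iterates converge to $Q_*$ uniformly on $[0,f]$.

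As $\sigma_0\to0$, $\Psi$ increases to a continuous map with value $f$ and infinite slope at $Q=f$. The smallest fixed point of that map lies in $(f^2,f)$, and $Q_*$ increases to it. Given Eq. 8, this proves the last claim of the theorem.

*The response.* Split the noise into two independent parts of variance $\sigma^2=\sigma_0^2/2$. One part plays the role of the noise in Eq. 1. The other, together with the noise before time $0$, is included in $\varsigma$.

The mean of $J$ adds the same input to every neuron and does not affect the ranking. The remaining non-specific input $h(t)$ is a sum of two vectors $z(k)$. One has $x(k)=r(t)$. The other has $x(k)=0$ and is the noise of Eq. 1. Lemma 3 therefore applies to one or two trials of length $O(\log N)$. Under the matrix $\Sigma(x)$:

- $h(t)$ has variance $\sigma_h^2+o(1)$;
- inputs at different times, or in different trials, have covariance $g^2Q+o(1)$, where $Q=r\cdot r'/N$ is the overlap of the corresponding states;
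- $h(t)$ has covariance $\sigma^2$ with the noise of Eq. 1 at time $t$, and zero with that noise at other times.

In a spontaneous trial, the active set at time $t+1$ and the set $\{i:h_i(t)>\sigma_hh_f\}$ are nested. By Lemma 3, for any $\eta>0$ their sizes differ by at most $\eta N$, outside an exponentially unlikely event. We may also assume that all $\|y(s)\|\le2\sigma$. Replacing one set by the other then changes $R_N(t+1,s)$ by at most $C\sqrt\eta$, and changes overlaps by at most $C\eta$.

Apply Lemma 3 to the pair difference of $1_{\{h(t)>\sigma_hh_f\}}$ multiplied by the pair difference of the noise at time $s$. Computing the Gaussian mean gives (A2) with $\ell_N=N$ and

$$R(t,s)=\frac{\Phi'(h_f)}{\sigma_h}\,1_{\{s=t-1\}}.$$

Thus $\chi(z)=1-\rho z$, and (A1) holds with $\lambda=\log\rho$.

*The correlations.* Apply Lemma 3 to products of two indicators. If two states at different times or in different trials have overlap $Q$, their successors have overlap $\Psi(Q)+o(1)$ and inner product $\Psi(Q)-f^2+o(1)$, in probability. The interval before time $0$ grows with $N$, so this relation can be iterated any fixed number of times. All overlaps between distinct states at fixed times $t\ge0$ therefore tend to $Q_*$. In the same way, $\|r(t)\|^2\to f(1-f)$.

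Hence $q=Q_*-f^2$, $c(0)=f-Q_*$, and $c(k)=0$ for $k\ne0$. Eq. 7 becomes Eq. 8. This proves the theorem for $\theta_N\le\delta\sqrt N$.

*Higher thresholds.* In a decision trial let $m(t)=X(t)/\sqrt N$. Apply Lemma 3 with the $U$ neuron first in each pair and with indicators of half-lines. In each pool, the empirical distribution function of $h(t)$ converges to that of $\mathcal N(0,\sigma_h^2)$ in probability, uniformly for $t\le2\lambda^{-1}\log N$. The specific inputs are $\pm(wm(t)+o(1))$, and the two pools share one firing threshold. Consequently $m(t+1)=\Theta(m(t))+o(1)$ uniformly, where $\Theta$ is defined by

$$\Phi^{-1}\big(f+\Theta(m)\big)-\Phi^{-1}\big(f-\Theta(m)\big)=2wm/\sigma_h .$$

The function $\Theta$ is odd, continuous and bounded, and $\Theta'(0)=\rho>1$. Its smallest positive fixed point is $m_*$, and $\Theta(m)-m$ is bounded below by a positive constant on each compact subinterval of $(0,m_*)$.

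With probability tending to one, $|m|$ reaches $\delta$ by time $\lambda^{-1}\log N$. It then reaches any fixed level below $m_*$ in a bounded number of steps, without changing sign. The choice is therefore the same as at the threshold $\delta\sqrt N$, and the decision time differs by a bounded amount. ∎

## References

1. Lebovich, L., Darshan, R., Lavi, Y., Hansel, D. & Loewenstein, Y. Idiosyncratic choice bias in decision tasks naturally emerges from neuronal network dynamics. arXiv:1803.07193 (2018). Revised version: *Nat. Hum. Behav.* **3**, 1190–1202 (2019).
2. Bakhtin, Y. Decision making times in mean-field dynamic Ising model. arXiv:1005.4964 (2010).
3. Blanca, A., Gheissari, R. & Zhang, X. Mean-field Potts and random-cluster dynamics from high-entropy initializations. arXiv:2404.13014 (2024).
4. Castellanos, A., Coolen, A. C. C. & Viana, L. Finite size effects in separable recurrent neural networks. arXiv:cond-mat/9803386 (1998).
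5. Luçon, E. Quenched limits and fluctuations of the empirical measure for plane rotators in random media. *Electron. J. Probab.* **16**, 792–829 (2011).
6. Collet, F. & Dai Pra, P. The role of disorder in the dynamics of critical fluctuations of mean field models. arXiv:1111.3587 (2011).
7. Ben Arous, G. & Guionnet, A. Large deviations for Langevin spin glass dynamics. *Probab. Theory Relat. Fields* **102**, 455–509 (1995).
8. Moynot, O. & Samuelides, M. Large deviations and mean-field theory for asymmetric random recurrent neural networks. *Probab. Theory Relat. Fields* **123**, 41–75 (2002).
9. Dembo, A., Lubetzky, E. & Zeitouni, O. Universality for Langevin-like spin glass dynamics. *Ann. Appl. Probab.* **31**, 2864–2880 (2021).
10. Touboul, J. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893 (2026).
11. Clark, D. G. Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489 (2026).
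12. Sherf, N., Bassler, K. E., Josić, K. & Pitkow, X. A unified dynamical mean-field theory for local structures in random neural networks. arXiv:2612.02211 (2026).
13. Goemans, M. X. & Williamson, D. P. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42**, 1115–1145 (1995).
14. Kondepudi, D. K. & Nelson, G. W. Weak neutral currents and the origin of biomolecular chirality. *Nature* **314**, 438–441 (1985).
15. van Vreeswijk, C. & Sompolinsky, H. Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* **274**, 1724–1726 (1996).
16. Papadimitriou, C. H., Vempala, S. S., Mitropolsky, D., Collins, M. & Maass, W. Brain computation by assemblies of neurons. *Proc. Natl Acad. Sci. USA* **117**, 14464–14472 (2020).
17. Mastrogiuseppe, F. & Ostojic, S. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron* **99**, 609–623 (2018).
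18. van der Vaart, A. W. *Asymptotic Statistics*, Ch. 6 (Cambridge Univ. Press, 1998).
19. Chatterjee, S. Estimation in spin glasses: a first step. *Ann. Stat.* **35**, 1931–1946 (2007).
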